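# An Approximation Scheme for Metric Labeling on Planar Graphs with Line-Free Label Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study metric labeling on planar graphs, the setting of its applications to images. We give a deterministic polynomial-time approximation scheme for every class of label metrics that excludes an approximate line. Precisely, for some fixed $\delta>0$, no two labels at distance $s>0$ may be joined by a sequence of labels with steps at most $\delta s$ and total length less than $(1+\delta)s$. This holds for all ultrametrics, and for $\min\{M,\rho^\alpha\}$ where $\rho$ is any metric, $M$ is arbitrary and $\alpha<1$ is fixed. The number of labels, the dimension and aspect ratio of the metric, the edge weights and the assignment costs are all unrestricted.

For an arbitrary metric of diameter $D$, the same algorithm comes within a factor $1+\varepsilon$ of any labeling of a planar graph, apart from an extra $\varepsilon\, w\,x\log_2(D/x)$ for each edge of weight $w$ whose labels are at distance $x$. We do not obtain an approximation scheme for all metrics.

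## 1 Introduction

An instance of metric labeling [14] consists of a graph $G=(V,E)$ on $n$ vertices with weights $w_e\ge0$, a set $L$ of $k$ labels with a metric $d$, and assignment costs $c(v,\ell)\in[0,\infty]$. We seek a labeling $f:V\to L$ that minimizes

$$Q(f)=\sum_{v\in V}c(v,f(v))+\sum_{e=uv\in E}w_e\,d(f(u),f(v)).$$

Chekuri, Khanna, Naor and Zosin [7] gave a linear relaxation that applies to every distance function, and used it to study the distances that arise in image restoration. On general graphs the limits of this approach are known. The ratio $O(\log k)$ [14, 10] is tight for the relaxation [12], and the integrality gap is the hardness threshold under the Unique Games Conjecture [20]. No constant ratio is possible unless P = NP [8].

The graph of an image, however, is a weighted planar grid. The problem is still NP-hard there [5], but these inapproximability results do not apply. The usual layering method [3] does not apply either. It loses a fraction of the *total* edge weight, whereas a good labeling pays nothing on most edges.

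Several related planar results are known. Layering gives a scheme for a maximization version of the problem [11]. The 0-extension problem has a constant-factor approximation [6], and multiway cut has an approximation scheme [4]; neither problem has general assignment costs. Le [17] recently embedded planar graphs into graphs of treewidth $O(\log n/\varepsilon)$ with expected distortion $1+\varepsilon$. The standard labeling dynamic program at that width has $k^{O(\log n/\varepsilon)}$ states, which is polynomial when $k$ is bounded.

**Line-Free Metrics** Let $0<\delta\le1/2$. A *$\delta$-line* is a sequence of labels $\ell_0,\dots,\ell_r$, with $s=d(\ell_0,\ell_r)>0$, whose steps have length at most $\delta s$ and sum to less than $(1+\delta)s$. A metric with no such sequence is *$\delta$-line-free*.

Ultrametrics are $\frac12$-line-free. Metrics of aspect ratio $M$ are $\delta$-line-free for $\delta<1/M$. The main examples are $d=\min\{M,\rho^\alpha\}$, for any metric $\rho$ and $0<\alpha<1$. Here $d^{1/\alpha}$ is a metric, so steps $d_i\le\delta s$ satisfy

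$$\sum_i d_i\ \ge\ (\delta s)^{1-1/\alpha}\sum_i d_i^{1/\alpha}\ \ge\ \delta^{1-1/\alpha}s\ \ge\ 2s$$

for a $\delta$ that depends only on $\alpha$. The same calculation covers any metric within a fixed factor of such a $d$. Concave powers of this kind are standard priors for natural images [15].

**Results** All our results are for planar $G$ and fixed $\varepsilon>0$. The algorithms are deterministic and polynomial in the input size, with the labels part of the input.

- For fixed $\delta$, there is a $(1+\varepsilon)$-approximation for all $\delta$-line-free metrics (Theorem 3). This is the main result.
- For any metric, of diameter $D$, we find a labeling of cost at most $(1+\varepsilon)Q(g)+\varepsilon\sum_e w_ex_e\log_2(D/x_e)$ for every $g$, where $x_{uv}=d(g(u),g(v))$ (Theorem 4).
- The subroutine behind both results (Theorem 1) also handles non-metric distances whose nonzero values lie within a fixed ratio (Theorem 2).

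The exponent of the running time in Theorems 3 and 4 is $2^{O(1/\varepsilon)}$.

The algorithm computes one labeling of the whole graph for each ball of labels, at a sparse set of radii. This labeling is nearly optimal for its ball on *every* vertex set at once, up to a charge on the boundary of the set. It can therefore serve as a single label at the next radius, before we know where it will be used.

Combining whole labelings is the fusion move of [18]. Kumar and Koller [16] apply it along a hierarchy of labels and obtain logarithmic ratios. Our choice of radii uses shifting as in [3], and partitioning the graph instead of the label space appears in [6, 1]. The subroutine follows the patching idea of Arora [2] and Mitchell [21], which Cohen-Addad, Gupta, Klein and Li [9] used in the planar dual to obtain a quasi-polynomial algorithm for sparsest cut.

**Outline:** Section 2 formulates the problem of combining labelings, and Section 3 solves it. Section 4 gives the approximation scheme. Section 5 treats general metrics.

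## 2 The Patchwork Formulation

Consider a planar graph with a set of $k$ *states*, vertex costs $c(v,i)\ge0$, and arbitrary edge costs satisfying $0\le\theta_e(i,j)\le y_e$. For an assignment $\sigma$ of states to vertices, let

$$\mathcal E(\sigma)=\sum_v c(v,\sigma(v))+\sum_{e=uv}\theta_e(\sigma(u),\sigma(v)).$$

The *seam* of $\sigma$ is the set of edges whose ends have different states. For an edge set $X$ we write $y(X)=\sum_{e\in X}y_e$.

**Theorem 1** *Given such an instance on a planar graph and an integer $t\ge1$, one can compute in $(nk)^{O(t)}$ arithmetic operations an assignment $\sigma'$ such that, for every $\sigma$,*
$$\mathcal E(\sigma')\le\mathcal E(\sigma)+y(\operatorname{seam}\sigma)/t .$$

In Section 4 each state will itself be a labeling of $G$. An assignment $\sigma$ then defines a *patchwork*, which gives $v$ the label that $\sigma(v)$ gives it.

We use the decomposition theorem of Klein, Plotkin and Rao in two forms. To *chop* an unweighted graph with integer width $\Delta$ and offset $a$, run breadth-first search in each component. Then delete the edges between levels $r$ and $r+1$ for all $r\equiv a\pmod\Delta$.

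**Proposition 1 ([13])** *There are absolute integer constants $c_0,\beta\ge1$ such that the following hold for every planar graph. Distances are measured in the original graph.*

*(a) After three successive chops of width $\Delta$, with any offsets, every component has diameter at most $c_0\Delta$.*

*(b) For any nonnegative edge lengths and any $\Delta>0$, there is a random vertex partition into parts of diameter at most $\Delta$ that separates the ends of an edge of length $x$ with probability at most $\beta x/\Delta$.*

Call the components in (a) *clusters*. As long as a ball of radius $r$ is unsplit, it spans at most $2r$ consecutive gaps between levels. This gives two facts.

- **(F1)** With independent uniform offsets, the ball is split with probability at most $6r/\Delta$.
- **(F2)** If $\Delta=4r$, one of the eight offset triples in $\{0,2r\}^3$ leaves the ball unsplit.

## 3 Bounded Edge Costs

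We now prove Theorem 1. Fix $\sigma$. It suffices to achieve error $O(y(\operatorname{seam}\sigma)/t)$ and then rescale $t$.

### 3.1 The Dynamic Program

**Removing the weights:** Guess the largest value $y^*$ of $y_e$ on the seam, taking $y^*=0$ if the seam is empty. Contract all edges with $y_e>y^*$, and move the costs of contracted edges and loops into the vertex costs. Add edges with $y_e=0$, and costless vertices if necessary, to obtain a 2-connected loopless plane multigraph with $m$ edges.

If $y^*>0$, replace each edge $e$ by $\max\{1,\lceil my_e/y^*\rceil\}$ parallel copies that share $\theta_e$ and $y_e$ equally. From now on $G$ is the resulting graph, $N\le m^2$ is its number of edges, and $C$ is the seam of $\sigma$ in it.

If $y^*>0$, then every edge has $y_e\le y^*/m$, and $|C|\le2m\,y(C)/y^*$. If $y^*=0$, then all $y_e$ vanish. In both cases

$$|X|=O(|C|/t)\quad\text{implies}\quad y(X)=O(y(C)/t).\tag{1}$$

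**Covers and walls:** Distances between faces are taken in the unweighted dual graph. Fix a shortest dual path for each pair of faces. Let $b=24c_0$, and let $h\ge2$ be least with $b^h>N$.

For $0\le i\le h$, let $\mathcal U_i$ consist of the clusters of the eight partitions of the dual given by (F2) with $r=3b^i$. Then:

- each face lies in at most 8 members of $\mathcal U_i$;
- each member has diameter at most $b^{i+1}/2$;
- each ball of radius $3b^i$ lies in some member.

For each $U\in\mathcal U_i$ fix a center $z(U)\in U$. The *core* of $U$ is the set of faces whose ball of radius $b^i$ lies in $U$.

For $i\ge2$ and an offset triple $a$, partition the dual using width $b^{i-2}$ and offsets $a$. These clusters have diameter less than $b^{i-1}$. The *wall* $W(U,a)$ is the subgraph of $G$ formed by the edges whose two faces lie in the core of $U$ and in different clusters. Fix a rooted spanning forest $F(U,a)$ of the wall.

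**Tracks:** Let $T$ be the barycentric subdivision of $G$. Its *nodes* are the vertices, edges and faces of $G$, and two nodes are adjacent when they are incident. It is a triangulation of the sphere. A *track* is one of the following simple paths in $T$, or a subpath of one, traversed in either direction.

1. A single edge of $T$.
2. Take a path in some forest $F(U,a)$. Replace each of its edges $uv$ by $u,\phi,v$, where $\phi$ is a fixed face of that edge, and erase loops.
3. Take faces $x_0,\dots,x_r$, indices $j_1<\dots<j_r$ and sets $U_l\in\mathcal U_{j_l}$ with $x_{l-1}\in U_l$ and $x_l=z(U_l)$. Join consecutive faces by their fixed dual paths, and erase loops.

There are at most $N9^{h+1}$ sequences of the third kind. Hence there are $N^{O(1)}$ tracks in all.

**Extended assignments:** An *extended assignment* gives each vertex a state, and each edge either a pair of states or the symbol $\bot$. Faces carry nothing. Costs are as follows.

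- A vertex $v$ in state $i$ costs $c(v,i)$.
- An edge costs $y_e$ if it carries $\bot$, and $\theta_e(i,j)$ if it carries $(i,j)$.
- A pair that disagrees with the state of an endpoint costs $\infty$.

Since $\theta_e\le y_e$, the total is at least the value of $\mathcal E$ on the vertex states. Each term involves one node or two adjacent nodes, and we allot it to one triangle of $T$ containing them.

A track is *plain* if one of the following holds:

- it has at most two nodes;
- it contains no edge of $G$, and all its vertices have the same state;
- it contains no vertex of $G$, and all its edges of $G$ carry $\bot$.

Subpaths of plain tracks are plain. Each track has only $k^{O(1)}$ plain assignments.

**The recurrence:** Let $\mu=O(t)$ be the parameter fixed in Lemma 3.3. A table entry consists of a disc bounded by a simple cycle of $T$, together with an assignment on the cycle that makes it a concatenation of at most $\mu$ plain tracks. A *chord* of the disc is a simple path that has its ends on the cycle and otherwise lies in the open disc.

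The value of a single triangle is its allotted cost. For a larger disc, try every chord made of at most $\mu$ plain tracks, with every consistent assignment for which both sides are table entries. Take the least sum of the two values. Finally, fix one triangle, and minimize its value plus that of the complementary disc over all assignments to its nodes.

This takes $(Nk)^{O(\mu)}$ operations. Every finite value is the cost of an actual extended assignment of its disc.

### 3.2 Analysis

For $X\subseteq E$, extend $\sigma$ by placing $\bot$ on $X$ and the correct pairs elsewhere. This costs at most $\mathcal E(\sigma)+y(X)$. We will choose a small $X$ for which the dynamic program considers this assignment.

Let $\operatorname{hop}(x,x')$ be the least number of plain tracks whose concatenation is a walk from $x$ to $x'$. This is a metric on the nodes, and adjacent nodes are at distance 1.

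A wall may cross $C$ many times. The next lemma connects these crossings to a few hubs. To avoid paying for the same part of $C$ at every scale, we replace each dense part by a smaller representative as soon as it becomes dense.

**Lemma 3.1** *There is a set $X$ with $|X|=O(|C|/t)$, and an offset triple $a$ for each $i\ge2$ and $U\in\mathcal U_i$, such that any two vertices in the same component of $W(U,a)$ are at hop distance $O(t)$.*

**Proof.** We build a forest of *items*, each with a size and a location. For each $e\in C$, create a live leaf of size $1/t$ at one of the faces of $e$. Then perform stages $j=0,\dots,h$.

In stage $j$, call $U\in\mathcal U_j$ *heavy* if the items live at the start of the stage and located in $U$ have total size at least $16b^j$. For each heavy $U$, create an item of size $b^j$ at $z(U)$, live from the next stage on. Each live item $B$ located in a heavy set *dies*, and its parent is the new item of one such set. We then write $j(B)=j$.

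Each face lies in at most 8 sets, so the size created in a stage is at most half the size that dies. Hence

$$\sum_B\operatorname{size}(B)\le2|C|/t.\tag{2}$$

An item created in stage $j$ is within distance $\sum_{l\le j}b^{l+1}/2\le b^{j+1}$ of each of its leaves.

Now fix $i\ge2$ and $U\in\mathcal U_i$. Choose $a$ and a residue modulo $t$ independently and uniformly. The *rank* of an edge of $C$ in $F(U,a)$ is the number of edges of $C$ on the path from the root up to and including it. *Mark* the edge if its rank has the chosen residue.

A leaf, or an item created before stage $i$, is *hit* if one of its leaves is marked. Every hit item is located in $U$, by the definition of the core. Apply (F1) with radius 1 for a leaf, and with radius $b^{j+1}+1$ for an item of stage $j$. This gives, for an absolute constant $c_1$,

$$\Pr[B\text{ is hit}]\le c_1\operatorname{size}(B)/b^i .$$

We define an edge set $X(U)$ and a set of *hubs*.

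- For every hit item that died before stage $i$, add to $X(U)$ the dual path from its location to that of its parent.
- If $U$ is heavy, its only hub is $z(U)$. For every hit item live at the start of stage $i$, add the dual path from its location to $z(U)$. These items die in stage $i$.
- If $U$ is not heavy, the hubs are the locations of the hit items live at the start of stage $i$. Their expected number is at most $16c_1$.

The path added for $B$ has length at most $b^{j(B)+1}$. Therefore

$$\mathbf E|X(U)|\le c_1b\sum_{B\text{ in }U,\ j(B)\le i}\operatorname{size}(B)\,b^{j(B)-i}.$$

By Markov's inequality, some choice of $a$ and residue gives $O(1)$ hubs and keeps $|X(U)|$ within three times this bound. Make such a choice for every $i$ and $U$, and let $X=\bigcup X(U)$. Each item lies in at most 8 sets for each $i$, and the sum over $i\ge j(B)$ is geometric. So (2) gives $|X|=O(|C|/t)$.

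It remains to bound hop distances. Each end of a marked edge is within two hops of a hub: one step to the location of its leaf, then one track of the third kind along its ancestors.

A forest path goes up and then down, so any $2t$ consecutive edges of $C$ on it include a marked one. A stretch with no edge of $C$ has constant state and takes one hop. Crossing an edge of $C$ takes at most two hops. Thus a stretch with no marked edge takes at most $6t$ hops.

To join two vertices, follow their forest path to its first marked edge. Pass through that edge's hub to the far end of the last marked edge on the path with the same hub, and repeat. Each hub is used at most once, so the total is $O(t)$. □

Fix $X$ and the offsets from Lemma 3.1. The next lemma shows that the hop metric resembles a tree metric; compare Manning's bottleneck property [19].

**Lemma 3.2** *There is an integer $\tau=O(t)$ such that any three connected, pairwise intersecting node sets $A_1,A_2,A_3$ contain nodes $a_l\in A_l$ at pairwise hop distance at most $\tau$.*

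**Proof.** A face *touches* a set if it belongs to the set or is adjacent to it. Choose faces $\phi_l$ touching $A_l$ so as to minimize their largest pairwise dual distance $r$. If $r<b$, then $2b+2$ hops suffice.

Otherwise $b^{i-1}\le r<b^i$ for some $2\le i\le h$. Take $U\in\mathcal U_i$ containing the ball of radius $3b^i$ about $\phi_1$, and let $W$ be its chosen wall. Color the vertices and edges of $W$ black, and all other nodes white.

The adjacency graph of the monochromatic components of $T$ is a tree. Indeed, a triangle meets at most two components, so it crosses between any given two components an even number of times. Triangles generate the cycle space of $T$, so the same holds for every closed walk. A cycle in the adjacency graph would lift to a closed walk violating this.

Let $A_0$ be the node set of the dual paths from $\phi_1$ to $\phi_2$ and to $\phi_3$. The sets $A_0$ and $A_l\cup\{\phi_l\}$, for $l=1,2,3$, are connected and pairwise intersecting. By the Helly property of subtrees, some monochromatic component $Y$ meets all four.

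Suppose $Y$ is white. Then it contains a face of $A_0$. Let $P$ be the cluster of that face in the partition defining $W$. The faces of $P$ and their dual neighbors are within $r+b^{i-1}\le2b^i$ of $\phi_1$, so they lie in the core of $U$. Hence every edge between $P$ and another cluster is black, as are its ends.

It follows that every face touching $Y$ belongs to $P$. So $P$ contains faces touching all three sets $A_l$. Its diameter is less than $b^{i-1}\le r$, which contradicts the choice of $r$.

Thus $Y$ is black, and is a component of $W$. It meets each $A_l$, because the $\phi_l$ are white. Lemma 3.1 completes the proof. □

The walks given by Lemma 3.2 may leave the disc that we wish to split. To find one inside, we use a Sperner-type argument, as in [22].

**Lemma 3.3** *Let $s=3\tau+2$ and $\mu=9s+9$. Suppose a disc with more than one triangle is bounded by a simple cycle $\gamma$ made of at most $\mu$ plain tracks. Then it has a chord such that the chord and both new boundary cycles are each made of at most $\mu$ plain tracks.*

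**Proof.** Let $\gamma$ consist of $\nu\le\mu$ plain tracks, each with at least one edge. If $\nu\le3$, take a triangle of the disc with a side on $\gamma$. Its other two sides contain a suitable chord. So assume $\nu\ge4$.

The *depth* of a node is its hop distance to $\gamma$. For each node of the disc, fix a walk to $\gamma$ with that many plain tracks, stopping at its first node on $\gamma$. This walk stays in the disc.

Call a node of the disc *deep* if its depth exceeds $s$. Every connected component $\Lambda$ of the deep nodes contains a node of depth $s+1$. Fix one as its representative.

*Claim: any two nodes $x,x'\in\Lambda$ of depth $s+1$ are joined by at most $s$ plain tracks in the open disc.*

Apply Lemma 3.2 with $A_1=\Lambda$, with $A_2$ the union of $\gamma$ and the walk of $x$, and with $A_3$ the walk of $x'$. The node $a_2$ has depth at least $s+1-\tau>0$, so it lies on the walk of $x$. A node on the $l$-th track of that walk has depth at most $s+2-l$. Hence $\operatorname{hop}(x,a_2)\le\tau+1$, and likewise $\operatorname{hop}(x',a_3)\le\tau+1$. So $\operatorname{hop}(x,x')\le3\tau+2=s$. A walk of $s$ tracks from $x$ cannot reach $\gamma$, which proves the claim.

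Number the tracks of $\gamma$ cyclically by $\mathbb Z_\nu$, and give each node of the disc a *position*.

- A node of $\gamma$ gets the number of the track in which it is a non-final node.
- Any other node that is not deep gets the position of the end of its walk.
- A deep node gets the position of the end of its representative's walk.

Some edge of the disc joins positions at cyclic distance at least $\nu/3$. Otherwise, lift the difference along each edge to $(-\nu/3,\nu/3)$. The sum around any triangle is a multiple of $\nu$ smaller than $\nu$ in absolute value, so it is zero. The sum around $\gamma$ would then be zero, but it equals $\nu$.

This edge is not on $\gamma$, and at most one of its ends is deep. A deep end has depth $s+1$. Extend the edge to $\gamma$ in both directions along the fixed walks, first using the claim to move from a deep end to its representative.

We obtain a walk of at most $3s+2$ plain tracks through the open disc. Its ends have positions at cyclic distance at least $\nu/3$. Shortcutting repeated nodes does not increase the number of tracks, and yields a chord. Each of the two arcs of $\gamma$ uses at most $2\nu/3+1$ tracks. So each new cycle uses at most $2\mu/3+3s+3=\mu$. □

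**Proof of Theorem 1.** Apply Lemma 3.3 repeatedly, starting from the complement of the fixed triangle. By induction on the number of triangles, the value of each resulting table entry is at most the cost of the extension of $\sigma$ in its disc. The final value is therefore at most $\mathcal E(\sigma)+y(X)$. Now use (1). The algorithm returns the best answer over all guesses of $y^*$. □

### 3.3 Distance Functions of Bounded Ratio

**Theorem 2** *Suppose $d(i,i)=0$ and $1\le d(i,j)\le M$ for $i\ne j$, where $d$ need not be a metric. On planar graphs, a $(1+\varepsilon)$-approximate labeling can be found in $(nk)^{O(M/\varepsilon)}$ operations.*

**Proof.** Use Theorem 1 with the labels as states, $y_e=Mw_e$ and $t=\lceil M/\varepsilon\rceil$. Every labeling pays at least $w_e$ on each edge of its seam. □

For fixed $M$ this includes the truncated linear and truncated quadratic distances of [7].

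## 4 An Approximation Scheme for Line-Free Metrics

We now remove the dependence on the aspect ratio. Scale $d$ so that its least nonzero value is 1, and let $D$ be its diameter.

We may assume that the optimum is finite and positive. It is zero exactly when each component of the positive-weight edges has a label that is free at all its vertices. Let $f^\circ$ give each vertex its cheapest label.

**The algorithm:** The parameters are an integer $q\ge4$ and $\varepsilon\in(0,1)$. Try every shift $a\in\{0,\dots,q-1\}$, and every power of two $B$ between the least positive cost term and $2Q(f^\circ)$. For each pair, set

$$\lambda_j=2^{a+(j-1)q},\qquad J=\min\{j:\lambda_j\ge D\},\qquad \eta=\frac{\varepsilon B}{2nJ},$$

and cap all assignment costs at $2B$. For each label $z$, let $f_{0,z}$ be the constant labeling $z$. For $j=1,\dots,J$ and each label $z$, compute $f_{j,z}$ as follows.

- Start with $f$ equal to the constant labeling $z$.
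- Apply Theorem 1 with $t=2^q$ and $y_e=4\lambda_jw_e$. The states are $f$ and all $f_{j-1,z'}$ with $d(z,z')\le\lambda_j$. The cost of an assignment is the cost $Q$ of its patchwork.
- If the resulting patchwork improves on $f$ by more than $\eta$, replace $f$ by it and repeat the previous step. Otherwise set $f_{j,z}=f$.

Return the best of $f^\circ$ and all the labelings $f_{J,z}$, judged by the original costs.

By induction, $f_{j,z}$ uses only labels within $\lambda_j+2\lambda_{j-1}\le2\lambda_j$ of $z$, and so do all the states used in computing it. The required bound $\theta_e\le y_e$ therefore holds.

A constant labeling has capped cost at most $2nB$, so each loop makes at most $4n^2J/\varepsilon$ improvements. Both $J$ and the number of values of $B$ are polynomial in the input length. Each $f_{j,z}$ is computed once per pair $(a,B)$. The total time is $(nk)^{O(2^q)}$ times a polynomial in the input length and $1/\varepsilon$.

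**Analysis:** We use line-freeness only through an inequality of the form

$$d(\ell_0,\ell_r)^p\le\kappa\sum_{i=1}^r d(\ell_{i-1},\ell_i)^p\quad\text{for all label sequences }\ell_0,\dots,\ell_r.\tag{3}$$

Every metric satisfies (3) with $p=\kappa=1$. The next lemma is a quantitative form of Laakso's characterization of snowflake spaces (see [23]).

**Lemma 4.1** *A $\delta$-line-free metric satisfies (3) with $\kappa=(2/\delta)^p$, where $p>1$ is defined by $(\delta/2)^{p-1}(1+\delta/2)=1$.*

**Proof.** We use induction on $r$. Let $s=d(\ell_0,\ell_r)$. The claim is immediate if $s=0$ or if some step is at least $\delta s/2$.

Otherwise cut the sequence into consecutive blocks, ending each at the first label whose distance from the block's start is at least $\delta s/2$. The distance $s_j$ between the ends of a complete block lies in $[\delta s/2,\delta s)$. A final incomplete block spans less than $\delta s/2$.

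The block ends do not form a $\delta$-line, so $\sum_js_j\ge(1+\delta/2)s$ over the complete blocks. Hence

$$\sum_js_j^p\ge(\delta s/2)^{p-1}(1+\delta/2)s=s^p.$$

Each block has fewer than $r$ steps. Apply the induction hypothesis to each, and add. □

For the next three lemmas, assume (3) with some $p\ge1$, and put

$$\pi(u)=\min\{1,\beta\kappa u^p\}.$$

For $Z\subseteq V$, let $E(Z)$ be the edges inside $Z$, and $\partial Z$ the edges leaving it. For a labeling $g$ of $Z$, write $x_{uv}=d(g(u),g(v))$.

**Lemma 4.2** *For every $g:Z\to L$ and $\lambda>0$, there is a partition of $Z$ such that the labels of $g$ on each part have diameter at most $\lambda$, and the set $K$ of edges between parts satisfies*
$$w(K)\le\sum_{e\in E(Z)}w_e\,\pi(x_e/\lambda).$$

**Proof.** Apply Proposition 1(b) to $G[Z]$ with lengths $x_e^p$ and $\Delta=\lambda^p/\kappa$. Inequality (3) bounds the label diameters. Take an outcome in which $w(K)$ is at most its expectation. □

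Let $Q_Z$ denote the capped cost of the vertices in $Z$ and the edges in $E(Z)$. Define

$$\varphi_j(x)=20\sum_{i=0}^{j-1}\lambda_i\,\pi(x/\lambda_i).$$

The next lemma is the central one. The labeling $f_{j,z}$ may be very expensive where labels near $z$ are unsuitable, so a global approximation ratio would be useless. Instead we bound its error on each set $Z$ in terms of $Z$ and its boundary alone.

**Lemma 4.3** *For all $j\le J$, $z\in L$ and $Z\subseteq V$, and every $g:Z\to L$ with values within $\lambda_j$ of $z$,*
$$Q_Z(f_{j,z})\le Q_Z(g)+\sum_{e\in E(Z)}w_e\varphi_j(x_e)+5\lambda_jw(\partial Z)+j|Z|\eta .$$

**Proof.** We use induction on $j$. Since $\lambda_0<1$, for $j=0$ both labelings are constant and equal to $z$. Let $j\ge1$ and $Z\neq\emptyset$, and write $f=f_{j,z}$ and $\lambda=\lambda_{j-1}$.

Take the parts $Z_1,Z_2,\dots$ and the edge set $K$ given by Lemma 4.2. Let $z_l$ be a label that $g$ uses on $Z_l$. Then $d(z,z_l)\le\lambda_j$, and all values of $g$ on $Z_l$ are within $\lambda$ of $z_l$.

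Consider the patchwork $f'$ that equals $f_{j-1,z_l}$ on each $Z_l$ and equals $f$ outside $Z$. It was available in the last call to Theorem 1, and its seam lies in $K\cup\partial Z$. That call gained at most $\eta$, and $y_e/t=4\lambda w_e$. So

$$Q(f)\le Q(f')+4\lambda\big(w(K)+w(\partial Z)\big)+\eta .$$

Cancel the terms outside $Z$. On an edge of $\partial Z$, the labeling $f'$ pays at most $4\lambda_jw_e$. Hence

$$Q_Z(f)\le Q_Z(f')+4\lambda w(K)+(4\lambda_j+4\lambda)w(\partial Z)+\eta.\tag{4}$$

For $v\in Z_l$ we have $d(f'(v),g(v))\le2\lambda+\lambda$. So $f'$ pays at most $w_e(x_e+6\lambda)$ on each edge of $K$. Inside the parts, apply the induction hypothesis, and use $\sum_lw(\partial Z_l)=2w(K)+w(\partial Z)$. This gives

$$Q_Z(f')\le Q_Z(g)+\sum_{e\in E(Z)}w_e\varphi_{j-1}(x_e)+16\lambda w(K)+5\lambda w(\partial Z)+(j-1)|Z|\eta.\tag{5}$$

Substitute (5) into (4). The coefficient of $w(\partial Z)$ is $4\lambda_j+9\lambda\le5\lambda_j$, because $q\ge4$. By Lemma 4.2,

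$$20\lambda w(K)\le\sum_{e\in E(Z)}w_e\big(\varphi_j(x_e)-\varphi_{j-1}(x_e)\big).$$

The lemma follows. □

Define $\psi(x)=\sum_\lambda\lambda\,\pi(x/\lambda)$, where $\lambda$ ranges over all integer powers of two below $D$. Then $\psi(0)=0$. For $x>0$, splitting the sum at $\lambda=x$ gives

$$\psi(x)\le2x+\beta\kappa\,x\sum_{x<\lambda<D}(x/\lambda)^{p-1}.\tag{6}$$

**Lemma 4.4** *For every $g:V\to L$, the output of the algorithm costs at most $(1+\varepsilon)R$, where*
$$R=Q(g)+\frac{20}{q}\sum_{e\in E}w_e\psi(x_e).$$

**Proof.** If $R\ge Q(f^\circ)$ there is nothing to prove. Otherwise the algorithm tries some $B\in[R,2R]$.

As the shift $a$ and the index $i<J$ vary, the numbers $\lambda_i$ are distinct powers of two below $D$. So for some shift

$$\sum_ew_e\varphi_J(x_e)\le\frac{20}q\sum_ew_e\psi(x_e).$$

For this shift, apply Lemma 4.3 with $j=J$ and $Z=V$. The capped cost of $f_{J,z}$ is at most $R+Jn\eta\le(1+\varepsilon)R$. This is less than $2B$, so $f_{J,z}$ uses no capped assignment, and its original cost is the same. □

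**Theorem 3** *For fixed $\delta,\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for metric labeling on planar graphs with $\delta$-line-free label metrics. The exponent of its running time is $2^{O_\delta(1/\varepsilon)}$.*

**Proof.** Take $p>1$ and $\kappa$ from Lemma 4.1. The sum in (6) is then geometric, so $\psi(x)\le Ax$, where

$$A=2+\frac{\beta\kappa}{1-2^{1-p}}$$

depends only on $\delta$. Choose $q=\lceil20A/\varepsilon\rceil$ and apply Lemma 4.4 to an optimal $g$. The output costs at most $(1+\varepsilon)^2Q(g)$. Rescale $\varepsilon$. □

## 5 General Metrics

The algorithm uses $\delta$ only in choosing $q$, and it can be run on any metric.

**Theorem 4** *For fixed $\varepsilon\in(0,1)$, there is a deterministic polynomial-time algorithm that, given a planar graph and any label metric of diameter $D$, returns a labeling $f$ such that for every labeling $g$,*
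$$Q(f)\le(1+\varepsilon)Q(g)+\varepsilon\sum_{e:\,x_e>0}w_e\,x_e\log_2\frac D{x_e},\qquad\text{where }x_{uv}=d(g(u),g(v)).$$

**Proof.** Use (3) with $p=\kappa=1$. The sum in (6) has at most $1+\log_2(D/x)$ terms, so

$$\psi(x)\le(2+\beta)\,x\,\big(1+\log_2(D/x)\big).$$

Apply Lemma 4.4 with $\varepsilon/4$ in place of $\varepsilon$, and with $q=\lceil80(2+\beta)/\varepsilon\rceil$. □

The logarithmic term arises because small steps along a line of labels can add up to a large change, so a small step is charged at every larger radius. Line-freeness makes these charges decay geometrically. We have not removed the term in general. In particular, when the truncation $M$ of the linear metric is part of the input, we prove only the guarantee of Theorem 4. Whether planar metric labeling has a polynomial-time approximation scheme for all metrics is left open.
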